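# A Short Proof of the Convergence Rates for Local Bandwidth Selection in Line Transect Sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gerard and Schucany (1999) select a bandwidth for line transect data by fitting estimates of squared bias and variance over a grid. They support the method with three rate theorems, each proved separately. This note derives all three from one expansion of a kernel average at a single bandwidth. The setting is theirs: the density has zero slope and a Hölder continuous second derivative at the line, the kernels have compact support and suitable moments, and the grids are nonrandom. The argument needs no theory of sample variances, and it improves the third rate. Two of the original statements need corrections, both shown to be necessary when the density is positive at the line. The first needs an extra term for grids shrinking faster than $n^{-1/5}$, and a factor of four must be removed from the third.

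key words: bandwidth, consistency, kernel, least squares, line transect

## 1. Introduction

A line transect survey converts $n$ sightings along a line of length $L$ into the population density estimate $n\hat f(0)/(2L)$. Here $f$ is the probability density of the perpendicular sighting distances. Kernel estimation of $f(0)$ was proposed by Seber (1986) and developed by Chen (1996) and Mack and Quang (1998). Its asymptotically best bandwidth has the form $(A/B)^{1/5}$, where $A$ comes from the variance and $B$ from the squared bias.

Gerard and Schucany (1999), hereafter GS, adapted a regression method of Schucany (1995) to obtain one least squares estimator of $B$ and two of $A$. Their consistency result consists of a rate for $\hat B$ (their Theorem 1) and rates for $\hat A_1$ and $\hat A_2$ (their Theorems 2 and 3). Theirs is the only earlier proof that I know. All comparisons are with the manuscript version of GS, from which the journal version may differ.

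The proof given here rests on two observations. Each least squares estimator is a weighted average of estimators that use one bandwidth, so the grid can be removed before any analysis. Each remaining estimator is an elementary function of kernel averages, so one expansion serves for all three.

The ingredients are classical. The mean and variance calculation for a kernel average goes back to Rosenblatt (1956) and Parzen (1962), and GS use it too. The representation of a least squares fit as an average of exact fits is usually attributed to Jacobi (1841). Expressing a variance estimate through averages of a kernel and its square is standard in studentized density estimation (Hall 1992, Calonico et al. 2018). The contribution of this note is the shorter argument obtained by combining them, together with the improved rate and the corrections.

Section 2 gives the assumptions, and Section 3 removes the grid. Section 4 compares the statements and proofs with those of GS, and Section 5 applies the rates to the selected bandwidth. The theorems are proved in the Appendix.

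## 2. Kernel Estimation at the Transect Line

All statements are conditional on $n$, with $n\to\infty$. A term written $O(\cdot)$ is nonrandom. The following conditions are assumed throughout.

**(a)** The distances $x_1,\dots,x_n$ are independent with density $f$ on $[0,\infty)$. On some interval $[0,x_0]$, $f''$ exists and is Lipschitz of order $\gamma>0$, and $f'(0)=0$. Derivatives at zero are one-sided.

**(b)** The kernels $K$ and $K_4$ are symmetric, square integrable, and zero outside $[-1,1]$, with

$$\int_0^1K(u)\,du=\tfrac12,\qquad \int_0^1K_4(u)\,du=0,\qquad \int_0^1u^2K_4(u)\,du=1.$$

Condition (b) gives the usual normalizations of kernels for a density and for its second derivative. It holds for the GS choices $K(u)=\frac34(1-u^2)$ and $K_4(u)=\frac{105}{16}(-1+6u^2-5u^4)$ on $[-1,1]$.

For a function $G$, define the kernel average

$$T_h(G)=\frac1{nh}\sum_{i=1}^nG\!\left(\frac{x_i}{h}\right).$$

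The reflection estimators of $f(0)$ and $f''(0)$ are

$$\hat f(0;h)=2T_h(K),\qquad \hat f''(0;h)=2h^{-2}T_h(K_4).$$

With $k_2^*=\int_0^1u^2K(u)\,du$ and $Q^*=\int_0^1K^2(u)\,du$, the quantities to be estimated are

$$A=\frac{f(0)Q^*}{n},\qquad B=\{k_2^*f''(0)\}^2 .$$

## 3. Local Bandwidth Selection with One Grid Point

Take a grid $h_j=C_jn^{-\rho}$, $j=1,\dots,q$, where $q$ and the positive constants $C_j$ are fixed. As in GS, the exponent is called $\rho$ for $\hat B$, $\delta$ for $\hat A_1$, and $\theta$ for $\hat A_2$. The three grids may also have different constants. Let $s_y^2(h)$ be the sample variance of the values $y_i=K(x_i/h)$, and put

$$\hat b_j=k_2^*\hat f''(0;h_j)h_j^2,\qquad \hat v_{1j}=\frac{Q^*\hat f(0;h_j)}{nh_j},\qquad \hat v_{2j}=\frac{s_y^2(h_j)}{nh_j^2}.$$

The normalization of $\hat v_{2j}$ is discussed in Section 4. The least squares estimators are

$$\hat B=\frac{\sum_j\hat b_j^2h_j^4}{\sum_jh_j^8},\qquad \hat A_r=\frac{\sum_j\hat v_{rj}h_j^{-1}}{\sum_jh_j^{-2}}\quad(r=1,2).$$

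When the grid is a single point $h$, these become

$$\hat B(h)=\{k_2^*\hat f''(0;h)\}^2,\qquad \hat A_1(h)=\frac{2Q^*T_h(K)}{n},\qquad \hat A_2(h)=\frac{T_h(K^2)-h\,T_h(K)^2}{n-1}.\tag{3.1}$$

The last formula is the identity $(n-1)s_y^2=\sum y_i^2-n^{-1}(\sum y_i)^2$ in the present notation. For a general grid, the definitions read

$$\hat B=\sum_j\frac{C_j^8}{\sum_lC_l^8}\,\hat B(h_j),\qquad \hat A_r=\sum_j\frac{C_j^{-2}}{\sum_lC_l^{-2}}\,\hat A_r(h_j).\tag{3.2}$$

The weights are constants that sum to one. If each of $q$ random sequences has the form $c_n+O(a_n)+O_p(b_n)$, then so does such an average, whatever the dependence among them. **It therefore suffices to prove each rate for $q=1$.**

In the Appendix, one expansion of $T_h(G)$ is applied with $G=K_4$, $K$, and $K^2$. For all positive exponents it gives

$$\hat B=B+O(n^{-\rho\gamma})+O_p\big(n^{-(1-5\rho)/2}\big)+O_p\big(n^{-(1-5\rho)}\big),\tag{3.3}$$

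$$\hat A_1=A+O(n^{-1-2\delta})+O_p\big(n^{(\delta-3)/2}\big),\tag{3.4}$$

and, provided $\int K^4<\infty$,

$$\hat A_2=A+O(n^{-1-\theta})+O_p\big(n^{(\theta-3)/2}\big).\tag{3.5}$$

The last proviso holds for every bounded $K$. GS also rely on a fourth moment when they take the variance of $s_y^2$.

## 4. A Comparison of Statements and Proofs

Theorem 1 of GS is (3.3) without its last term. That term is redundant for $\rho\le1/5$, which includes the whole range in which GS claim consistency. Their hypothesis $nh\to\infty$ also permits $1/5<\rho<1$. The Proposition in the Appendix settles this remaining range: apart from the trivial case $k_2^*=0$, their formula is true if $f(0)=0$ and false if $f(0)>0$. Thus their statement is proved here in every case in which it holds.

Theorem 2 of GS is (3.4).

Theorem 3 of GS states that $\hat A_2=A+o(n^{-1})+O_p(n^{\theta-3/2})$. Both remainders in (3.5) are smaller. However, GS define the variance estimate as $4s_y^2/(nh^2)$ and pass to $s_y^2/(nh^2)$ during their proof. Section 3 adopts the second version, since the first produces the estimator $4\hat A_2$. For $\theta<1/2$, (3.5) shows that $n(4\hat A_2-A)\to3f(0)Q^*$ in probability, which contradicts the stated rate if $f(0)>0$. If $f(0)=0$ or $\theta\ge1/2$, the discrepancy $3A$ is absorbed by the GS remainder, and (3.5) gives their formula under either definition.

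Table 1 lists the steps that are saved. For Theorem 1 taken alone, the Taylor expansion and variance bound are those used by GS, and the saving is the removal of the grid. The larger saving is that the other two theorems then need no further moment calculations.

**Table 1.** Steps in the two proofs of Theorems 1–3.

| Step | GS | This note |
|---|---|---|
| Mean and variance analyses | Three, partly by appeal to standard arguments | One, written out |
| Remainders carried through a least squares ratio | Three times | Replaced by the identity (3.2) |
| Leading term of $\operatorname{var}\hat f(0;h)$ | Used | Not needed |
| Variance of a sample variance (Serfling 1980) | Used | Not needed |

The last row also explains the better stochastic rate in (3.5). The bound $\operatorname{var}(s_y^2)=O(n^{-1})$ used by GS ignores the fact that each $y_i$ is nonzero only with probability $O(h)$. Treating $\sum y_i^2$ as a kernel average takes this into account automatically.

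## 5. Application to the Selected Bandwidth

Suppose that $f(0)>0$, $B>0$, and $\int K^4<\infty$. Write $h_{opt}=(A/B)^{1/5}$ and $\hat h_r=(\hat A_r/\hat B)^{1/5}$. If $0<\rho<1/5$ and $0<\delta,\theta<1$, then (3.3)–(3.5) show that $\hat B/B$ and $\hat A_r/A$ tend to one in probability. Hence so does $\hat h_r/h_{opt}$.

The simulations of GS use the exponents $\rho=1/7$, $\delta=1/5$, and $\theta=1/2$. For these exponents and $\gamma=1$,

$$\frac{\hat B}{B}=1+O_p(n^{-1/7}),\qquad \frac{\hat A_1}{A}=1+O_p(n^{-2/5}),\qquad \frac{\hat A_2}{A}=1+O_p(n^{-1/4}).$$

Both selectors therefore satisfy $\hat h_r/h_{opt}=1+O_p(n^{-1/7})$. At $\theta=1/2$ the earlier bound gives only $\hat A_2/A=O_p(1)$, which does not show that $\hat h_2/h_{opt}$ converges.

## 6. Summary and Discussion

The three rates follow from an averaging identity, one Taylor expansion, and one use of Chebyshev's inequality. They hold without the condition $nh\to\infty$, which enters only when small relative errors are wanted.

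Like the theorems of GS, these results concern nonrandom grids. The GS simulations also multiply each grid by the range of the data, and that random scaling is not treated here.

## Appendix

**Lemma**

Assume (a). Let $G$ be square integrable on $[0,1]$ and zero on $(1,\infty)$. If $h\to0$, then

$$T_h(G)=f(0)\int_0^1G(u)\,du+\frac{h^2}{2}f''(0)\int_0^1u^2G(u)\,du+O(h^{2+\gamma})+O_p(\varepsilon),$$

where $\varepsilon=(nh)^{-1/2}$.

*Proof:*

Independence and the substitution $x=hu$ give

$$E\,T_h(G)=\int_0^1G(u)f(hu)\,du,\qquad \operatorname{var}T_h(G)\le\frac1{nh}\int_0^1G^2(u)f(hu)\,du.\tag{A.1}$$

By (a) and Taylor's theorem, $f(hu)=f(0)+\frac12f''(0)h^2u^2+O(h^{2+\gamma})$ uniformly for $0\le u\le1$. Inserting this in the mean gives the first three terms. The variance is $O(\varepsilon^2)$, so Chebyshev's inequality gives the fourth. ∥

By (3.2), each of the next three proofs need only treat the estimator (3.1) at one grid point $h$.

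**Theorem 1**

Assume (a) and (b), and let $h_j=C_jn^{-\rho}$ with $\rho>0$. Then (3.3) holds. In particular, if $\rho\le1/5$,

$$\hat B=B+O(n^{-\rho\gamma})+O_p\big(n^{-(1-5\rho)/2}\big).\tag{A.2}$$

*Proof:*

Take $G=K_4$ in the Lemma and multiply by $2h^{-2}$. By (b),

$$\hat f''(0;h)=f''(0)+O(h^\gamma)+O_p\big((nh^5)^{-1/2}\big).$$

Multiplying by $k_2^*$ and squaring gives

$$\hat B(h)=B+O(h^\gamma)+O_p\big((nh^5)^{-1/2}\big)+O_p\big((nh^5)^{-1}\big),$$

which is (3.3). If $\rho\le1/5$, then $(nh^5)^{-1}$ is bounded, and the last term is absorbed by the one before it. ∥

**Theorem 2**

Assume (a) and (b), and let $h_j=C_jn^{-\delta}$ with $\delta>0$. Then

$$\hat A_1=A+O(n^{-1-2\delta})+O_p\big(n^{(\delta-3)/2}\big).$$

*Proof:*

The Lemma with $G=K$ gives $2T_h(K)=f(0)+O(h^2)+O_p(\varepsilon)$. Multiply by $Q^*/n$. ∥

**Theorem 3**

Assume (a), (b), and $\int K^4<\infty$, and let $h_j=C_jn^{-\theta}$ with $\theta>0$. Then, with $\hat A_2$ normalized as in Section 3,

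$$\hat A_2=A+O(n^{-1-\theta})+O_p\big(n^{(\theta-3)/2}\big).$$

*Proof:*

Note that $h\varepsilon^2=1/n=O(\varepsilon)$. The Lemma with $G=K^2$ and $G=K$ therefore gives

$$T_h(K^2)=nA+O(h^2)+O_p(\varepsilon),\qquad h\,T_h(K)^2=h\{O(1)+O_p(\varepsilon)\}^2=O(h)+O_p(\varepsilon).$$

By (3.1), $(n-1)\{\hat A_2(h)-A\}=A+O(h)+O_p(\varepsilon)$. The term $A=O(1/n)$ on the right is absorbed by $O_p(\varepsilon)$. Divide by $n-1$. ∥

This completes the proof of the rates. The final result determines when the last term of (3.3) can be dropped for $1/5<\rho<1$.

**Proposition**

Assume (a), (b), and $k_2^*\ne0$, and let $h_j=C_jn^{-\rho}$ with $1/5<\rho<1$. Then (A.2) holds if and only if $f(0)=0$.

*Proof:*

At each grid point, $nh\to\infty$ and $nh^5\to0$.

Suppose that $f(0)=0$. Then $f(hu)=O(h^2)$ in (A.1), so the random term in $\hat f''(0;h)$ is $O_p((nh^3)^{-1/2})$. Because $h\to0$ and $nh\to\infty$, both this term and its square are $O_p((nh^5)^{-1/2})$. Squaring and averaging as in Theorem 1 gives (A.2).

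Suppose that $f(0)>0$. Take $h=h_1$ and put

$$S_n=(nh)^{1/2}\,T_h(K_4)=(nh)^{-1/2}\sum_{i=1}^nK_4(x_i/h).$$

By the proof of the Lemma, $E\,T_h(K_4)=O(h^2)$. Hence $E S_n=O((nh^5)^{1/2})\to0$, and

$$\operatorname{var}S_n=\int_0^1K_4^2(u)f(hu)\,du-h\{E\,T_h(K_4)\}^2\;\longrightarrow\;\sigma^2=f(0)\int_0^1K_4^2(u)\,du>0.$$

Since $E K_4(x_1/h)\to0$, the Lindeberg sum of the centered summands at any level $\eta>0$ is eventually at most

$$4\int_0^1K_4^2(u)\,I\big\{|K_4(u)|>\tfrac12\eta(nh)^{1/2}\big\}f(hu)\,du.$$

This tends to zero by dominated convergence. The Lindeberg central limit theorem gives $S_n\to N(0,\sigma^2)$ in distribution.

All terms of $\hat B$ in (3.2) are nonnegative, so

$$nh^5\hat B\;\ge\;\frac{C_1^8}{\sum_lC_l^8}\,(2k_2^*S_n)^2.$$

Thus $nh^5\hat B$ does not tend to zero in probability. But (A.2) would give $nh^5\hat B=O(nh^5)+O_p((nh^5)^{1/2})$, which does. Hence (A.2) fails. ∥

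## References

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association* **113**, 767-779. arXiv:1508.02973.

Chen, S. X. (1996). A kernel estimate for the density of a biological population by using line transect sampling. *Applied Statistics* **45**, 135-150.

Gerard, P. D. and Schucany, W. R. (1999). Local bandwidth selection for kernel estimation of population densities with line transect sampling. Manuscript; revised version in *Biometrics* **55**, 769-773.

Hall, P. (1992). Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. *Annals of Statistics* **20**, 675-694.

Jacobi, C. G. J. (1841). De formatione et proprietatibus determinantium. *Journal für die reine und angewandte Mathematik* **22**, 285-318.

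Mack, Y. P. and Quang, P. X. (1998). Kernel methods in line and point transect sampling. *Biometrics* **54**, 606-619.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics* **33**, 1065-1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* **27**, 832-837.

Schucany, W. R. (1995). Adaptive bandwidth choice for kernel regression. *Journal of the American Statistical Association* **90**, 535-540.

Seber, G. A. F. (1986). A review of estimating animal abundance. *Biometrics* **42**, 267-292.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. New York: Wiley.
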